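# The Price of Adaptation in High Probability Lower Bounds for the Total Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-probability lower bound (HPLB) for the total variation distance reports how large a distributional difference the data support. Näf, Michel and Meinshausen build such bounds by thresholding a one-dimensional projection, and compare their adaptive bound with an oracle that knows the best cutoff. We compare instead with every HPLB, including those designed for the true pair of distributions. Suppose that the two classes are equally likely, that the distance is at most $1/2$, and that the projection orders the observations as the likelihood ratio does. We construct a rank-based HPLB that certifies with $N$ observations every value that any HPLB can certify with $cN/\sqrt{\log N}$ observations. No HPLB improves on the order of this factor uniformly over such projections. If a fixed fraction of the distance may be given up, the optimal factor is $\log\log N$, and we determine the transition between the two. For arbitrary projections, with the best monotone score as the benchmark, $\sqrt{\log N}$ becomes $(\log N)^{1+o(1)}$. The new bound is valid in finite samples for every projection.

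**Keywords:** two-sample testing, total variation distance, rank statistics, adaptation, higher criticism

## 1. Introduction

Classifiers are a standard tool for comparing two multivariate samples (Friedman, 2004). Besides a test of $P=Q$, they can supply a statement about the size of $\lambda:=\mathrm{TV}(P,Q)$. Näf et al. (2020) formalized this by calling $\hat\lambda$ a high-probability lower bound (HPLB) if $\mathbb P(\hat\lambda>\lambda)\le\alpha$ for all $P$ and $Q$.

Their construction starts from a projection $\rho:\mathcal X\to\mathbb R$. If $F$ and $G$ are the distribution functions of $\rho$ under $P$ and $Q$, then $F(t)-G(t)\le\lambda$ at every cutoff $t$. Their oracle knows the best cutoff, estimates this difference there, and subtracts a multiple of its standard error $\sigma(t)$. Their estimator $\hat\lambda_{adapt}$ searches over all cutoffs using only ranks, and their main result is that it performs as well as this oracle.

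The oracle is itself a particular procedure, so the comparison leaves open what is possible. We ask the following question. *If some HPLB, perhaps designed for the pair $(P,Q)$ at hand, certifies that $\lambda>\tau$, how many times more data does one fixed procedure need to do the same?* We call this factor the price of adaptation. For projections that order the data correctly we determine it up to constants. It turns out that the cutoff oracle can be beaten on some alternatives and cannot be matched on all of them.

### 1.1. Toy motivating example

For a total sample size $N$, put $L=\lfloor\log_2N\rfloor$ and $J=\lfloor L/4\rfloor$. Given $\mathcal J\subset\{1,\dots,J\}$ and $\mu>0$, let $P$ and $Q$ have densities $1+\theta_{\mathcal J}$ and $1-\theta_{\mathcal J}$ on $[0,1]$, where

$$\theta_{\mathcal J}(u)=\frac{\mu}{\sqrt N}\sum_{j\in\mathcal J}2^j\big(\mathbf 1\{u\le4^{-j}\}-\mathbf 1\{u>1-4^{-j}\}\big).\tag{1}$$

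The likelihood ratio is monotone, and we take $\rho$ to be the identity. Each $j\in\mathcal J$ contributes a signal of $\mu$ standard errors at the cutoff $4^{-j}$. Here and below, the classes are equally likely and $\sigma(t)^2=2\{F(t)(1-F(t))+G(t)(1-G(t))\}/N$.

**Proposition 1.** *Let $\mathcal J=\{1,\dots,J\}$ and $\mu=1/\log\log N$. As $N\to\infty$,*

1. *$\sup_{0<t<1}(F(t)-G(t))/\sigma(t)\to0$;*
2. *$\liminf\mathbb P(\hat\lambda_{adapt}=0)>0$;*
3. *the bound $\hat\lambda_{scan}$ of Section 2.2, computed from only $\lfloor N/(\log N)^{0.49}\rfloor$ of the observations, is positive with probability tending to one.*

No single cutoff sees the difference, but the evidence from the $J$ scales adds up.

### 1.2. Contribution and relation to other work

Several recent papers study the limits of inference on the total variation distance. Gerber et al. (2023) show that classifier-accuracy tests are nearly minimax for testing in several nonparametric classes. Canonne et al. (2022) treat tolerant testing on finite alphabets, and Shi et al. (2026) obtain tolerant tests from VC classes of sets. Inouzhe Valdes (2026) constructs lower confidence bounds by betting and proves a two-point limit of order $N^{-1/2}$. We know of no published result that determines the price of adaptation considered here.

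We allow the fixed procedure to certify $\tau-\eta\lambda$ in place of $\tau$, for a slack $\eta\in[0,1/2]$. Our contributions are as follows.

**Construction of an HPLB.** The estimator $\hat\lambda_{scan}$ pools evidence across scales. It uses only ranks, does not depend on $\eta$, and holds its level for every sample size and projection.

**Exact price for correctly ordered projections.** For $\lambda\le1/2$ and against all HPLBs, the price is of order

$$\log\log N+\sqrt{d\log(eL/d)},\qquad d=\min\{L,\lceil\log_2(1/\eta)\rceil\}.$$

It is attained by $\hat\lambda_{scan}$, and the lower bound holds for all HPLBs, rank-based or not (Theorem 1 and Corollary 1).

**A correction.** No estimator has power tending to one whenever the cutoff oracle does (Corollary 2). The equivalence stated in Section 3.1 of Näf et al. (2020) therefore needs an allowance for a factor $\log\log N$.

**Arbitrary projections.** Against the best monotone score, the price is still of order $\log\log N$ for fixed $\eta>0$, but it is $(\log N)^{1+o(1)}$ for $\eta=0$ (Theorem 2). In this setting a search over cutoffs is optimal up to powers of $\log\log N$.

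The closest technical precedent is Wei et al. (2019). They show that testing a zero Gaussian mean against a monotone one in $\mathbb R^N$ has squared separation radius of order $\sqrt{\log N}$. This is the Gaussian counterpart of our case $\tau=0$, and our lower bound adapts their sparse prior on geometric scales. For $\tau>0$ the null hypothesis contains every pair within distance $\tau$, monotone or not, and needs a different procedure.

Other ingredients also have precedents. Pensia et al. (2024) show that thresholding can cost a logarithmic factor in simple hypothesis testing. Iterated logarithms as a price of adaptation appear in Spokoiny (1996). We use the multiscale calibration of Dümbgen and Spokoiny (2001), clipping in the spirit of Huber (1965), and the moment matching of Juditsky and Nemirovski (2002) and Blanchard et al. (2018). The validity proof is a version of the distributional witness argument of Näf et al. (2020).

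Section 2 introduces the benchmark and the estimator, and Section 3 states the guarantees. Section 4 covers other sampling schemes and computation. All proofs are in the appendix.

## 2. Theory and methodology

**Setup and notation.** We observe iid pairs $(Z_i,y_i)$, $i=1,\dots,N$, with $N\ge4$. The label $y_i$ is a fair sign, and $Z_i$ is drawn from $P$ if $y_i=1$ and from $Q$ otherwise. With respect to $\nu=(P+Q)/2$, the densities of $P$ and $Q$ are $f=1+\vartheta$ and $g=1-\vartheta$, where $\vartheta(Z)=\mathbb E[y\mid Z]$. The Bayes probability is $\rho^*=g/(f+g)$.

We fix $\alpha,\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\delta$, and so does the meaning of "$N$ large".

**Definition 1.** A possibly randomized statistic $\hat\lambda$ is an HPLB if $\mathbb P(\hat\lambda>\lambda)\le\alpha$ for all $(P,Q)$.

**Definition 2.** A projection $\rho$ is *concordant* with $(P,Q)$ if $\rho^*$ is $\nu$-almost everywhere a nondecreasing function of $\rho$.

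Every strictly increasing transformation of $\rho^*$ is concordant. Examples are the log-odds, the Bayes probability under another prior, and a miscalibrated score with the right ranking.

Let $U_i$ be the probability integral transform of $\rho(Z_i)$ under $\nu$, randomized at atoms, so that $U_i$ is uniform on $[0,1]$. Sorting by $U_i$ amounts to sorting by $\rho(Z_i)$ with ties broken at random. The sorted labels $y_{(1)},\dots,y_{(N)}$ are thus observable. Put

$$\theta(u)=\mathbb E[y\mid U=u],\qquad\Theta(u)=\int_0^u\theta .$$

Then $F(t)-G(t)=2\Theta(u)$ at $u=(F(t)+G(t))/2$, and Jensen's inequality gives $\int\theta_+\le\lambda/2$. If $\rho$ is concordant, then $\theta$ is nonincreasing, $\theta(U)=\vartheta(Z)$ and $\int\theta_+=\lambda/2$.

By the *mirror image* we mean the problem with $(U,y)$ replaced by $(1-U,-y)$. Its regression function is $\bar\theta(u)=-\theta(1-u)$.

### 2.1. Oracle sample size

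For $\tau\ge0$ define

$$h_\tau(\theta)=\sup_\psi\frac{\big(\int\psi\theta-\tau/2\big)_+^2}{\int\psi^2},\qquad H_\tau=\max\{h_\tau(\theta),h_\tau(\bar\theta)\}.\tag{2}$$

The supremum is over the *monotone scores*, that is, the nonincreasing $\psi:[0,1]\to[0,1]$ with $\int\psi^2>0$. Thus $H_\tau$ is the best squared signal-to-noise ratio per observation for the claim $\lambda>\tau$. The cutoff oracle corresponds to allowing only indicator functions $\psi$.

**Proposition 2.**

1. *For any $\rho$, if $N_0H_\tau\ge C$, there is an HPLB based on $N_0$ observations and one monotone score that exceeds $\tau$ with probability at least $1-\delta$ under $(P,Q)$.*
2. *Let $\rho$ be concordant and $\lambda\le1/2$. If any HPLB based on $N_0$ observations exceeds $\tau$ with probability at least $\alpha+\delta$ under $(P,Q)$, then $N_0H_\tau\ge\delta^2/6$.*

The HPLB in the first part is designed for $(P,Q)$ but valid for all pairs. Under the assumptions of the second part, $1/H_\tau$ is therefore the order of the smallest sample size at which $\lambda>\tau$ can be certified by any method.

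### 2.2. Multiscale rank bound

Divide the ranks into blocks $I_j=\{2^{j-1}+1,\dots,2^j\}$, $j=1,\dots,L$. For $x\in\{-1,1\}^N$ let

$$S_k=\sum_{i\le k}x_i,\qquad T_j=|I_j|^{-1/2}\sum_{i\in I_j}x_i .$$

Put $\ell=\log(eL)$ and

$$\Gamma_p=\ell+\sqrt{p\log(eL/p)},\qquad1\le p\le L,$$

which increases with $p$. Let $A\ge1$ be the smallest number such that a sequence of independent fair signs satisfies

$$\begin{aligned}&S_k\le A\sqrt{k\ell}&&\text{for all }k\le N,\\&\sum_{j=r+1}^{r+p}\big((T_j)_+^2-\tfrac12\big)\le A\Gamma_p&&\text{for all }0\le r<r+p\le L\end{aligned}\tag{3}$$

with probability at least $1-\alpha/4$. Lemma 1 shows that $A\le C$.

We measure a violation of (3) by the number of signs that must have been turned from $-1$ to $1$ to produce it. Define

$$K_z=\max_{k\le z}\tfrac12\big(S_k-A\sqrt{k\ell}\big)_+,$$

$$R_{r,p}=\min\Big\{R\ge0:\ \sum_{j=r+1}^{r+p}\Big(\big(T_j-2R|I_j|^{-1/2}\big)_+^2-\tfrac12\Big)\le A\Gamma_p\Big\}.$$

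The counts $K_{2^r}$ and $R_{r,p}$ concern disjoint sets of ranks, so they may be added:

$$\hat K(x)=\max\Big\{K_N,\ \max_{0\le r<r+p\le L}(K_{2^r}+R_{r,p})\Big\}.$$

This addition is what allows a positive $\tau$. A cutoff accounts for almost all of $\tau$, and the scales beyond it show that a further difference remains.

Let $\hat K$ be the larger of $\hat K(y_{(1)},\dots,y_{(N)})$ and $\hat K(-y_{(N)},\dots,-y_{(1)})$. Writing $q_\beta(p,N)$ for the $\beta$-quantile of the binomial distribution with $N$ trials and success probability $p$, we set

$$\hat\lambda_{scan}=\inf\big\{\tilde\lambda\in[0,1]:\ \hat K\le q_{1-\alpha/4}(\tilde\lambda/4,N)\big\},\qquad\inf\emptyset=1.$$

**Proposition 3.** *For every $N\ge4$ and every $\rho$, $\hat\lambda_{scan}$ is an HPLB.*

## 3. Theoretical guarantees

Throughout this section, $\eta\in[0,1/2]$ and $d=\min\{L,\lceil\log_2(1/\eta)\rceil\}$, with $d=L$ if $\eta=0$. The slack may depend on $N$. We have $\Gamma_d\asymp\log\log N$ for fixed $\eta>0$ and $\Gamma_d\asymp\sqrt{\log N}$ for $\eta=0$.

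### 3.1. Concordant $\rho$

**Theorem 1.**

1. *Let $\rho$ be concordant and $\tau\ge0$. If $NH_\tau\ge C\Gamma_d$, then $\mathbb P(\hat\lambda_{scan}>\tau-\eta\lambda)\ge1-\delta$.*
2. *Let $N$ be large and let $\hat\lambda$ be any HPLB on $\mathcal X=[0,1]$. There is a pair with $\lambda\le1/2$, for which the identity is concordant, such that for $\tau=\eta\lambda$,*
$$NH_\tau\ge c\,\Gamma_d\qquad\text{and}\qquad\mathbb P(\hat\lambda>\tau-\eta\lambda)\le\alpha+\delta .$$

Together with Proposition 2, this gives the price of adaptation.

**Corollary 1.** *Let $\rho$ be concordant and $\lambda\le1/2$. Suppose that some HPLB based on at most $cN/\Gamma_d$ observations exceeds $\tau\ge0$ with probability at least $\alpha+\delta$. Then $\hat\lambda_{scan}$, based on $N$ observations, exceeds $\tau-\eta\lambda$ with probability at least $1-\delta$.*

*Conversely, let $N$ be large and let $\hat\lambda$ be any HPLB based on $N$ observations in $[0,1]$. There is a pair as above, with $\rho$ the identity, on which $\hat\lambda$ is positive with probability at most $\alpha+\delta$, while some HPLB based on at most $CN/\Gamma_d$ observations exceeds $\eta\lambda$ with probability at least $1-\delta$.*

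Näf et al. (2020) measure performance by the condition $(\mathcal C_\varepsilon)$ that $\mathbb P(\hat\lambda>(1-\varepsilon)\lambda)\to1$. In those terms, the slack turns $\varepsilon$ into $\varepsilon+\eta$. The term $\log\log N$ is needed even against their oracle.

**Corollary 2.** *Let $\hat\lambda$ be any sequence of estimators on $[0,1]$ with $\limsup\mathbb P(\hat\lambda>0)\le\alpha$ when $P=Q$ is uniform. There are $\gamma\in(-1,-1/2)$, pairs with $\lambda_N\asymp N^\gamma$ for which the identity is concordant, and cutoffs $t_N$, such that*

$$F(t_N)-G(t_N)=\lambda_N,\qquad\lambda_N/\sigma(t_N)\to\infty,\qquad\liminf_{N\to\infty}\mathbb P(\hat\lambda>0)\le\alpha .$$

On these pairs the cutoff oracle satisfies $(\mathcal C_\varepsilon)$ for every $\varepsilon\in(0,1]$, and $\hat\lambda$ satisfies it for none. This applies to $\hat\lambda_{adapt}$. It also applies when that estimator is given $\rho^*$ with ties broken at random, because the sorted labels then have the same law.

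### 3.2. Arbitrary $\rho$

An estimated projection need not be concordant. The quantity $H_\tau$ still describes what a well-chosen monotone score can certify, but adapting to that score becomes more expensive.

**Theorem 2.**

1. *Let $\rho$ be arbitrary and $\tau\ge0$. If $NH_\tau\ge Cd\ell$, then $\mathbb P(\hat\lambda_{scan}>\tau-\eta\lambda)\ge1-\delta$. This remains true if $\hat K(x)$ is replaced by its cutoff part $K_N$.*
2. *Let $N$ be large and let $\hat\lambda$ be any HPLB on $[0,1]$. There are a pair and a value $\tau\ge\eta\lambda$ such that, with $\rho$ the identity,*
$$NH_\tau\ge c\Big(\ell+\frac d{\log^5(2d)}\Big)\qquad\text{and}\qquad\mathbb P(\hat\lambda>\tau-\eta\lambda)\le\alpha+\delta .$$

For $\eta=0$, the price thus lies between the orders $\log N/(\log\log N)^5$ and $\log N\,\log\log N$. Under concordance, the scales that carry signal all deviate in the same direction. Without it, positive deviations can be hidden among negative ones.

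## 4. Practical considerations

**Fixed sample sizes.** Suppose the class sizes $m$ and $n$ are fixed, with $m/(m+n)$ bounded away from $0$ and $1$. We can draw $\min(m,n)$ fair labels and pair each with an unused observation from its class, which reproduces our model. Conversely, $4(m+n)$ observations from our model contain samples of sizes $m$ and $n$, except on an event of exponentially small probability, where an estimator may return zero. The prices in the two designs therefore agree up to constants.

**Estimated projections.** If $\rho$ is fitted on independent data, the results apply conditionally on the training sample.

**Computation.** The estimator requires one sort and $O(L^2)$ monotone equations in one variable. The constant $A$ depends only on $N$ and $\alpha$, and any larger value also preserves the level.

## 5. Discussion

For equally likely classes, concordant projections and $\lambda\le1/2$, ranks suffice to come within a factor $\sqrt{\log N}$ in sample size of every HPLB, and no procedure does uniformly better. For arbitrary projections and the monotone score benchmark, the worst-case price of a search over cutoffs can be improved by at most powers of $\log\log N$.

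We have not closed that remaining gap or optimized constants. Our lower bounds take the worst case over the target $\tau$. They do not cover procedures that are given the numerical values of $\rho^*$ and use more than their ranks.

## Appendix A. Proofs

We begin with two devices used throughout. The technical lemmas are collected in Section A.4.

First, we may generate the labels from independent uniform variables $\omega_i$ by setting $y_i=1$ exactly when $\omega_i\le(1+\theta(U_i))/2$. Set $\tilde y_i=1$ if $\omega_i\le1/2$ and $\tilde y_i=-1$ otherwise. The sorted sequence $(\tilde y_{(i)})$ consists of independent fair signs. We call $i$ a *witness* if $y_i>\tilde y_i$.

Second, put $b(s)=Ns/4+\sqrt{Ns/\alpha}$. Chebyshev's inequality gives $q_{1-\alpha/4}(s/4,N)\le b(s)$. Since $b$ is continuous and increasing,

$$\hat K>b(s)\ \Longrightarrow\ \hat\lambda_{scan}>s\qquad(0\le s<1).\tag{4}$$

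### A.1. Proofs for Section 2

**Proof of Proposition 2.** *Part 1.* Let $\psi_i\in[0,1]$ be a fixed, possibly randomized, function of $Z_i$. For $t>0$ define

$$\hat\lambda=\frac2{N_0}\sum_{i\le N_0}\Big(y_i\psi_i-\frac t2\psi_i^2\Big)-\frac{2\log(1/\alpha)}{tN_0}.$$

For $x\ge0$ we have $\cosh x\le e^{x^2/2}$ and $\sinh x\le xe^{x^2/2}$. Under any pair, therefore,

$$\mathbb E\,e^{ty_i\psi_i-t^2\psi_i^2/2}\le1+t\,\mathbb E\,\vartheta(Z_i)_+\le e^{t\lambda/2}.$$

Markov's inequality shows that $\hat\lambda$ is an HPLB.

For the given pair, pass to the mirror image if necessary and choose a monotone score with $\Delta=\int\psi\theta-\tau/2>0$ and $\Delta^2/v\ge H_\tau/2$, where $v=\int\psi^2$. Take $\psi_i=\psi(U_i)$, with the transform defining $U_i$ fixed at this pair, and $t=\delta\Delta/(4v)$. By Chebyshev's and Markov's inequalities, with probability at least $1-\delta$,

$$\frac{\hat\lambda-\tau}2\ge\Delta-\sqrt{\frac{2v}{\delta N_0}}-\frac\Delta4-\frac{4v\log(1/\alpha)}{\delta\Delta N_0}.$$

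This is positive if $N_0H_\tau\ge C$.

*Part 2.* Validity forces $\tau<\lambda$. Put $s=\lambda-\tau$. Lemma 3, applied to $\theta$ and $\bar\theta$, gives functions $\phi_\pm=\min(\vartheta_\pm,a_\pm)$ with $\int\phi_\pm\,d\nu=s/2$ and $\int\phi_\pm^2\,d\nu\le H_\tau$. Let $f_0=\min(f,g)/(1-\lambda)$ and

$$f'=f-2\phi_++sf_0,\qquad g'=g-2\phi_-+sf_0 .$$

These are probability densities at total variation distance $2\int(\vartheta_+-\phi_+)\,d\nu=\tau$. We have $f\ge1$ where $\phi_+>0$, and $f_0\le2f$. Hence

$$\int\frac{(f'-f)^2}f\,d\nu\le4\int\phi_+^2\,d\nu+2s^2\le12H_\tau,$$

and likewise for $g'$. The Kullback–Leibler divergence of $N_0$ observations under $(f',g')$ from those under $(f,g)$ is thus at most $12N_0H_\tau$. Under $(f',g')$ the HPLB exceeds $\tau$ with probability at most $\alpha$. Pinsker's inequality gives $\delta\le\sqrt{6N_0H_\tau}$. ∎

**Proof of Proposition 3.** Suppose $(\tilde y_{(i)})$ satisfies (3). A sum of the $y_{(i)}$ over any set of ranks exceeds the corresponding sum of the $\tilde y_{(i)}$ by at most twice the number of witnesses in that set. So $K_z$ is at most the number of witnesses among the first $z$ ranks, and $R_{r,p}$ is at most their number in $I_{r+1}\cup\dots\cup I_{r+p}$. It follows that $\hat K(y_{(1)},\dots,y_{(N)})$ is at most the total number of witnesses.

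That number is binomial with success probability $\frac12\int\theta_+\le\lambda/4$. Hence $\hat K(y_{(1)},\dots,y_{(N)})\le q_{1-\alpha/4}(\lambda/4,N)$ with probability at least $1-\alpha/2$. The same holds for the mirror image, and the two events together imply $\hat\lambda_{scan}\le\lambda$. ∎

### A.2. Proofs for Section 3

In the two upper bounds we write $\tau'=\tau-\eta\lambda$. There is nothing to prove if $\tau'<0$, so we assume $\tau'\ge0$. By symmetry we assume $H_\tau=h_\tau(\theta)$. Since $H_\tau>0$, we have $\tau<\lambda$. By (4), it suffices to show that $\hat K>b(\tau')$ with probability at least $1-\delta$.

**Proof of Theorem 1, part 1.** Take $a$ and $\phi$ from Lemma 3, so that $H_\tau=\int\phi^2$, and put $\phi(u)=0$ for $u\ge1$. Let $w$ be the length of the interval $\{\theta>a\}$ and let $k=\max\{1,\lceil Nw\rceil\}$. Then $\Theta(w)=\tau/2+aw$ and $\tau/2\le w$. Consequently $N\tau'\le2k$ and $N\Theta(k/N)\ge N\tau/2+ak-2$. By Lemma 2(b), with probability at least $1-\delta/3$,

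$$K_k-b(\tau')\ge\frac{ak}2+\frac{N\eta\lambda}4-R_0,\qquad R_0=C_1\sqrt{k\ell},\tag{5}$$

where $C_1$ depends only on $\alpha$ and $\delta$.

Let $D=12/\delta$ and let $r\ge1$ be the smallest integer with $2^r\ge k$, so that $2^r\le2k$. Split the integral $\int\phi^2$ at $v_1=D2^{r+1}/N$ and $v_2=4^dv_1$. One of the three pieces is at least $H_\tau/3$.

*The outer pieces.* The first piece satisfies $N\int_0^{v_1}\phi^2\le4Dka^2$. If $d=L$, then $v_2\ge1$ and the last piece vanishes. Otherwise $2^{-d}\le\eta$. Since $\phi$ is nonincreasing with integral at most $\lambda/2$,

$$N\int_{v_2}^\infty\phi^2\le\frac{N\lambda^2}{4v_2}\le\frac{(N\eta\lambda)^2}k .$$

If either outer piece is at least $H_\tau/3$, then $ak+N\eta\lambda\ge c\sqrt{kNH_\tau}$. The right side of (5) is then positive once $NH_\tau\ge C\ell$, and we are done.

*The middle piece.* Suppose it is at least $H_\tau/3$. For $r<j\le r+2d$ put $\mu_j=2^{(j-1)/2}\phi(D2^j/N)$. By monotonicity of $\phi$,

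$$\|\mu\|^2:=\sum_j\mu_j^2\ge\frac N{2D}\int_{v_1}^{v_2}\phi^2\ge\frac{NH_\tau}{6D}.\tag{6}$$

The nonzero $\mu_j$ are those with $r<j\le r+p$, for some $1\le p\le2d$ with $r+p\le L$. From now on $j$ runs over this range. Put $\epsilon_j=2R_0|I_j|^{-1/2}$. Since $|I_j|\ge2^{j-r-1}k$, we have $\sum_j\epsilon_j\le C\sqrt\ell$.

By Lemma 2(a), with probability at least $1-\delta/3$ we have $U_{(2^j)}\le D2^j/N$ for all $j$. Condition on values of $U_1,\dots,U_N$ with this property. The labels are then independent, and those in $I_j$ have means at least $\mu_j|I_j|^{-1/2}$. So the $T_j$ stochastically dominate independent variables $T_j'$ formed in the same way from iid signs with exactly this mean.

As $|I_j|\ge2$, we have $\mathbb ET_j'^2=1+\mu_j^2-\mu_j^2/|I_j|\ge1+\mu_j^2/2$. Comparison with fair signs gives $\mathbb E(T_j')_-^2\le1/2$. Hence $\mathbb E(T_j')_+^2\ge1/2+\mu_j^2/2$. Also $\mathbb E(T_j')_+\le1+\mu_j$ and $(x-\epsilon)_+^2\ge x_+^2-2\epsilon x_+$. The variable $Y=\sum_j\big((T_j'-\epsilon_j)_+^2-\frac12\big)$ therefore satisfies

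$$\mathbb EY\ge\tfrac12\|\mu\|^2-C\sqrt\ell\,(1+\|\mu\|).$$

Next, $|(T_j'-\epsilon_j)_+^2-(\mu_j-\epsilon_j)_+^2|\le2\mu_j|T_j'-\mu_j|+|T_j'-\mu_j|^2$, and $T_j'$ has bounded fourth central moment. Thus

$$\operatorname{Var}Y\le C(d+\|\mu\|^2).$$

Now $\Gamma_d\ge\ell+\sqrt d$, $\Gamma_p\le\sqrt2\,\Gamma_d$ and $A\le C$. If $NH_\tau/\Gamma_d$ exceeds a large enough constant, (6) and Chebyshev's inequality give $Y>A\Gamma_p$ with probability at least $1-\delta/3$. By stochastic domination, $R_{r,p}>R_0$ with at least this conditional probability. Combining this with (5), with probability at least $1-\delta$,

$$\hat K\ge K_{2^r}+R_{r,p}>K_k+R_0\ge b(\tau').\qquad∎$$

**Proof of Theorem 1, part 2.** We use the pairs (1). They satisfy $|\theta_{\mathcal J}|\le2\mu N^{-1/4}$, so for the values of $\mu$ below and $N$ large they are well defined and have $\lambda\le1/2$.

Draw $\mathcal J$ at random, and let $\chi^2$ be the chi-square divergence of the resulting law of the data from its law when $\theta=0$. The likelihood ratio for a given $\mathcal J$ is $\prod_i(1+y_i\theta_{\mathcal J}(Z_i))$. With $\mathcal J'$ an independent copy of $\mathcal J$,

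$$1+\chi^2=\mathbb E\Big(1+\int\theta_{\mathcal J}\theta_{\mathcal J'}\Big)^N\le\mathbb E\exp\Big(2\mu^2\sum_{j\in\mathcal J,\,j'\in\mathcal J'}2^{-|j-j'|}\Big).\tag{7}$$

If $\chi^2\le\delta^2$, some $\mathcal J$ in the support has $\mathbb P(\hat\lambda>0)\le\alpha+\delta$. It remains to find such a prior with $NH_{\eta\lambda}\ge c\Gamma_d$ on its support. We use the convexity inequality $e^{tx}\le1+t(e^x-1)$ for $t\in[0,1]$.

*Case $d<\ell$.* Here $\Gamma_d\le2\ell$. Take $\mu^2=\ell/4$ and $\mathcal J=\{j\}$. If no value of $j$ has probability above $\bar p$, then (7) gives

$$\chi^2\le3\bar p\,e^{2\mu^2}=3\bar p\sqrt{eL}.\tag{8}$$

This tends to zero for $j$ uniform on $\{1,\dots,J\}$. We have $\Theta(4^{-j})=\lambda/2=\mu2^{-j}/\sqrt N$. The indicator of $[0,4^{-j}]$ in (2) therefore gives $NH_{\eta\lambda}\ge(1-\eta)^2\mu^2\ge\ell/16$.

*Case $d\ge\ell$.* By monotonicity, $d\log(eL/d)\ge\ell(\ell-\log\ell)\ge\ell^2/2$, so $\Gamma_d\le3\sqrt{d\log(eL/d)}$. For a small constant $c_0\le1/5$, take

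$$\mu=1,\qquad k=\big\lfloor c_0\sqrt{d\log(eL/d)}\big\rfloor,\qquad s=\lfloor d/(5k)\rfloor .$$

For $N$ large, $1\le k\le c_0d$ and $k\ge c\Gamma_d$. Moreover $s\ge d/(10k)$ and $ks\le d/5\le d-2$.

The set $\{1,\dots,J\}$ contains $M=\lfloor J/(ks)\rfloor\ge L/(2d)$ disjoint windows of $ks$ consecutive integers. Choose one window uniformly and split it into $k$ groups of size $s$. Form $\mathcal J$ by drawing one element from each group, uniformly and independently.

Given $\mathcal J'$, put $\kappa(j)=\sum_{j'\in\mathcal J'}2^{-|j-j'|}$. Then $\kappa(j)\le3$ and $\sum_j\kappa(j)\le3k$. In particular $e^{2\kappa(j)}\le1+e^6\kappa(j)/3$. Conditionally on the window $W$ of $\mathcal J$,

$$\mathbb E\exp\Big(2\sum_{j\in\mathcal J}\kappa(j)\Big)\le e^{t_Wx},\qquad t_W=\frac1{3k}\sum_{j\in W}\kappa(j),\qquad x=\frac{e^6k}s .$$

Since $\sum_Wt_W\le1$, averaging over $W$ gives $\chi^2\le(e^x-1)/M$. We have $x\le\beta\log(eL/d)$ with $\beta=10e^6c_0^2$. For $\beta\le1$ it follows that

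$$\chi^2\le\frac{2d}L\big((eL/d)^\beta-1\big)\le2e\beta,$$

which is at most $\delta^2$ for small $c_0$.

Finally, every $j\in\mathcal J$ has $\Theta(4^{-j})\ge2^{-j}/\sqrt N$ and $\lambda/2\le2^{ks}2^{-j}/\sqrt N$. Since $\eta<2^{1-d}$ and $ks\le d-2$,

$$\Theta(4^{-j})-\eta\lambda/2\ge\tfrac12\sqrt{4^{-j}/N}.$$

Lemma 4 gives $NH_{\eta\lambda}\ge k/12$. ∎

Corollary 1 follows by combining part 1 of Theorem 1 with part 2 of Proposition 2, and part 2 of Theorem 1 with part 1 of Proposition 2.

**Proof of Corollary 2.** Use the pairs (1) with $\mathcal J=\{j\}$ and $\mu^2=\ell/4$. Given $\gamma\in[-0.7,-0.6]$, choose $j$ so that $\lambda_N=2\mu2^{-j}/\sqrt N$ lies in $[N^\gamma,2N^\gamma)$. For $N$ large, $1\le j\le J$. At $t_N=4^{-j}$ we have $F(t_N)-G(t_N)=\lambda_N$ and $\sigma(t_N)^2\le4t_N/N$, so $\lambda_N/\sigma(t_N)\ge\mu\to\infty$.

If $\gamma$ is uniform on $[-0.7,-0.6]$, then (8) holds with $\bar p=10/L$. The average of $\mathbb P(\hat\lambda>0)$ over $\gamma$ is thus at most $\alpha+o(1)$. By Fatou's lemma, $\liminf\mathbb P(\hat\lambda>0)\le\alpha$ for some $\gamma$. ∎

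**Proof of Theorem 2, part 1.** Put

$$B=1+\max_{k\le N}\frac{N(\Theta(k/N)-\tau'/2)_+}{\sqrt k}.$$

If $B>1$, a maximizing $k$ has $N\tau'\le2k$. By Lemma 2(b), it suffices to show that $B/\sqrt\ell$ exceeds a large constant.

Since $|\theta|\le1$, we have $\Theta(u)-\tau'/2\le B\min\{u,\sqrt{u/N}\}$ for all $u$. Also $\Theta\le\lambda/2$. Hence $\Theta-\tau/2$ is bounded above by each of

$$\Phi_0(u)=B\min\{u,\sqrt{u/N}\},\qquad\Phi_1(u)=\min\big\{(B\sqrt{u/N}-\eta\lambda/2)_+,\ \lambda/2\big\}.$$

Direct integration gives

$$N\int(\Phi_0')^2=B^2\big(1+\tfrac14\log N\big),\qquad N\int(\Phi_1')^2\le\tfrac12B^2\log(1+1/\eta).$$

So one of them, say $\Phi$, has $N\int(\Phi')^2\le CdB^2$.

Any monotone score can be written as $\psi(u)=\pi([u,1])$ almost everywhere, with $\pi$ a measure of mass at most one. Then

$$\int\psi\theta-\frac\tau2\le\int\Big(\Theta-\frac\tau2\Big)d\pi\le\int\Phi\,d\pi=\int\psi\,\Phi' .$$

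The Cauchy–Schwarz inequality gives $NH_\tau\le CdB^2$, which proves the claim. ∎

**Proof of Theorem 2, part 2.** Theorem 1 already provides a pair with $NH_\tau\ge c\ell$. It remains to obtain $NH_\tau\ge cd/\log^5d$ when $d$ exceeds a large constant.

*The pairs.* Put $q=\lceil\log d\rceil$, $R=16q^2$, $u_j=R^{-2j}$ and $\kappa=N^{-1/2}$. Let $M$ be the largest integer with $R^{M+1}\le2^{d/4}$. Then $cd/\log q\le M\le d$ and $u_{M+1}\ge2^{-d/2}\ge\kappa$. For $\mu\in[-1,1]^M$ let

$$\theta_\mu=\mathbf 1_{[0,\kappa]}+\sum_{j=1}^M\frac{\mu_j}{\sqrt{Nu_j}}\mathbf 1_{(u_{j+1},u_j]}-2(\kappa+s_\mu)\mathbf 1_{(1/2,1]},$$

where $s_\mu$ is the integral of the middle sum. Then $|s_\mu|\le2\kappa/R$ and $\int\theta_\mu=0$. The densities $1\pm\theta_\mu$ are at distance $\lambda\le3\kappa$, and $\lambda=2\kappa$ if all $\mu_j\le0$.

*Indistinguishability.* Draw the $\mu_j$ independently, either all from $\pi_0$ or all from $\pi_1$ of Lemma 5. We bound the total variation distance between the two resulting laws of the data.

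Replacing $s_\mu$ by zero changes the conditional label means on $(1/2,1]$ by at most $4\kappa/R$. These means lie in $[-1/2,1/2]$, so by Pinsker's inequality each law moves by at most $C/R$.

After this replacement, the labels in different intervals are independent given the $Z_i$. Suppose $(u_{j+1},u_j]$ contains $N_j$ points. Under a prior $\pi$, the density of their labels with respect to fair signs is $\int\prod_i(1+y_ix/\sqrt{Nu_j})\,d\pi(x)$. Products of distinct signs are orthonormal, and the first $q$ moments of the two priors agree. The squared $L^2$ distance between the two densities is therefore at most

$$4\sum_{i>q}\binom{N_j}i(Nu_j)^{-i}.$$

Since $\mathbb E\binom{N_j}i\le(Nu_j)^i/i!$, its expectation is at most $4/q!$. The total variation distance between the original laws is thus at most $C/R+M/\sqrt{q!}$, which tends to zero as $d\to\infty$.

Under $\pi_0$ we always have $\lambda=2\kappa$. So for $d$ large, the average of $\mathbb P(\hat\lambda>2\kappa)$ under $\pi_1$ is at most $\alpha+\delta/2$. With $\pi_1$-probability at least $1-\delta/2$, at least $M/8$ of the $\mu_j$ equal $q^{-2}$. Some $\mu$ with this property therefore has $\mathbb P(\hat\lambda>2\kappa)\le\alpha+\delta$.

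*The signal.* For this $\mu$ put $\tau=2\kappa+\eta\lambda$. Recall that $\eta<2^{1-d}$ and $\sqrt{u_j}\ge2^{-d/4}$. If $\mu_j=q^{-2}$ and $d$ is large, then

$$\Theta(u_j)-\frac\tau2\ge\sqrt{\frac{u_j}N}\Big(\frac{1-R^{-2}}{q^2}-\frac2R-3\cdot2^{-3d/4}\Big)\ge\frac1{2q^2}\sqrt{\frac{u_j}N}.$$

Lemma 4 gives $NH_\tau\ge M/(96q^4)\ge cd/\log^5d$. ∎

### A.3. Proof for the toy example

**Proof of Proposition 1.** Summing two geometric series gives $0\le\Theta(u)\le4\mu\sqrt{\min(u,1-u)/N}$. Both densities tend to one uniformly, so $\sigma(t)^2\ge ct(1-t)/N$. This proves part 1.

Lemma 4 gives $NH_0\ge J\mu^2/3$. For $N'=\lfloor N/(\log N)^{0.49}\rfloor$ we thus have $N'H_0/\sqrt{\log N'}\to\infty$, and part 3 follows from Theorem 1.

For part 2, put

$$M(x)=\max_{1\le k<N}\frac{|S_k-kS_N/N|}{\sqrt{k(N-k)/N}},$$

$$a_N=\sqrt{2\log\log N},\qquad b_N=a_N^2+\tfrac12\log\log\log N-\tfrac12\log\pi .$$

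The Darling–Erdős theorem for tied-down sums (Csörgő and Horváth, 1997) states that for independent fair signs $\mathbb P(a_NM-b_N\le s)\to\exp(-2e^{-s})$ for every real $s$.

Let $m$ and $n$ be the class sizes and let $V_k=(k+S_k)/2$. By its definition, $\hat\lambda_{adapt}$ is zero if

$$V_k-\frac{km}N\le\frac{b_m+s_\alpha}{a_m}\sqrt{\frac{mn}{N^2}\,\frac{k(N-k)}{N-1}}\qquad\text{for all }k<N,$$

where $s_\alpha$ depends only on $\alpha$. This holds if $a_NM(y)-b_N\le s_\alpha+o_P(1)$. It is therefore enough to show that $M(y)-M(\tilde y)=O_P(\mu)$, because $a_N\mu\to0$.

Let $W_k$ count the ranks $i\le k$ with $y_{(i)}\ne\tilde y_{(i)}$. Since $|\theta|\le2\mu N^{-1/4}$, with probability tending to one $W_k=0$ for all $k\le N^{1/8}$.

Fix $D\ge2$ and let $k\in[N^{1/8},2N]$ be a power of two. The number of $i$ with $y_i\ne\tilde y_i$ and $U_i\le Dk/N$ is binomial with mean at most $C\mu\sqrt{Dk}$. It exceeds its mean by $\mu\sqrt k$ with probability at most $C\sqrt D/(\mu\sqrt k)$, and these probabilities sum to $o(1)$. By Lemma 2(a), $\max_kW_k/\sqrt k=O_P(\mu)$.

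The same bound holds in the mirror image. Using the first bound for $k\le N/2$ and the second for $k>N/2$ gives $M(y)-M(\tilde y)=O_P(\mu)$. ∎

### A.4. Technical results

**Lemma 1.** *The constant $A$ in (3) is bounded by a function of $\alpha$ alone.*

*Proof.* We bound the probability that fair signs violate (3) for a given large $A$. Apply the maximal Hoeffding inequality on each range $2^j\le k<2^{j+1}$. The first line of (3) then fails with probability at most $(L+1)(eL)^{-A^2/4}\le2e^{-A^2/4}$.

The variables $X_j=(T_j)_+^2-\frac12$ are independent and, by symmetry, centered. They are uniformly subexponential because the $T_j$ are subgaussian. Fix a power of two $p_0\le L$. Every window of length $p\in[p_0,2p_0)$ lies in one of at most $2L/p_0$ stretches of length at most $3p_0$. Its sum is at most twice the largest absolute partial sum of that stretch.

By the maximal Bernstein inequality, this largest partial sum exceeds $x=A\Gamma_{p_0}/2$ with probability at most

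$$2\exp\big(-c\min\{x^2/p_0,x\}\big)\le2(eL/p_0)^{-c'A},$$

with absolute constants $c$ and $c'$. Summing over the stretches and over $p_0$, the second line fails with probability at most $8e^{-c'A}$ once $c'A\ge2$. ∎

**Lemma 2.**

*(a) For $D\ge2$, with probability at least $1-4/D$, we have $U_{(2^j)}\le D2^j/N$ for all $1\le j\le L$.*

*(b) Let $\theta$ be arbitrary, $1\le k\le N$ and $0\le s\le2k/N$. With probability at least $1-\delta/3$,*

$$K_k-b(s)\ge\frac N2\Big(\Theta(k/N)-\frac s2\Big)-C\sqrt{k\ell}.$$

*Proof.* (a) If $Dk<N$, the event $U_{(k)}>Dk/N$ says that a binomial variable with mean $Dk$ is below $k$. By Chebyshev's inequality its probability is at most $4/(Dk)$. Sum over $k=2^j$.

(b) Let $N_k$ be the number of $U_i\le k/N$. The sum $S_{N_k}=\sum_iy_i\mathbf 1\{U_i\le k/N\}$ has mean $N\Theta(k/N)$ and variance at most $k$. Also $|S_k-S_{N_k}|\le|N_k-k|$, whose second moment is at most $k$. Hence $\mathbb E(S_k-N\Theta(k/N))^2\le4k$. The claim follows from Chebyshev's inequality, Lemma 1 and $b(s)\le Ns/4+\sqrt{2k/\alpha}$. ∎

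**Lemma 3.** *Let $\theta$ be nonincreasing and $0\le\tau<2\int\theta_+$. There is $a\in(0,1]$ with $\int(\theta-a)_+=\tau/2$. With $\phi=\min(\theta_+,a)$, we have $h_\tau(\theta)=\int\phi^2$.*

*Proof.* The value $a$ exists by continuity. Since $\theta\le\phi+(\theta-a)_+$, every monotone score has $\int\psi\theta-\tau/2\le\int\psi\phi$. The Cauchy–Schwarz inequality gives $h_\tau(\theta)\le\int\phi^2$. Both steps are equalities for the monotone score $\psi=\phi/a$. ∎

**Lemma 4.** *Let $u_1,\dots,u_k\in(0,1]$ satisfy $u_{i+1}\le u_i/4$. If $\Theta(u_i)-\tau/2\ge x\sqrt{u_i/N}$ for all $i$, with $x>0$, then $NH_\tau\ge kx^2/3$.*

*Proof.* Take $\psi=\zeta\sum_iu_i^{-1/2}\mathbf 1_{[0,u_i]}$ with $\zeta=1/\sum_iu_i^{-1/2}$. Then $\int\psi\theta-\tau/2\ge\zeta kx/\sqrt N$ and $\int\psi^2\le\zeta^2\sum_{i,i'}2^{-|i-i'|}\le3k\zeta^2$. ∎

**Lemma 5.** *For every integer $q\ge1$ there are probability measures $\pi_0$ on $[-1,0]$ and $\pi_1$ on $[-1,1]$ with the same first $q$ moments and with $\pi_1(\{q^{-2}\})\ge1/4$.*

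*Proof.* Let $x_i=(\cos(i\pi/q)-1)/2$ for $i=0,\dots,q$. Lagrange interpolation gives weights $c_i$, of sign $(-1)^i$, such that $p(q^{-2})=\sum_ic_ip(x_i)$ for every polynomial $p$ of degree at most $q$. Taking $p(x)=\mathcal T_q(1+2x)$, where $\mathcal T_q$ is the Chebyshev polynomial, gives

$$\sum_i|c_i|=\mathcal T_q(1+2q^{-2})\le\mathcal T_q(\cosh(2/q))=\cosh2<4 .$$

Place mass $(c_i)_+$ at each $x_i$ to form one measure. Place mass $(c_i)_-$ at each $x_i$ and mass one at $q^{-2}$ to form another. Their moments of orders $0,\dots,q$ agree, and their common total mass is below $4$. Normalizing them gives $\pi_0$ and $\pi_1$. ∎
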